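# Sharp Multi-Class $\mathcal H$-Consistency Bounds for $\rho$-Margin Losses with Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The known $\mathcal H$-consistency bounds for the sum, comp-sum and constrained $\rho$-margin losses with $c$ classes require scores spanning at least $c-1$ margins. We determine the width $w$, measured in margins, that is actually needed, with and without an adversary. We first prove a bound for every concave outer function and every symmetric hypothesis set that realizes a single margin. For the comp-sum loss with parameter $\tau<2$, we show that the critical width is $\Theta(c^{1-\tau/2})$, which is $\Theta(\sqrt c)$ in the logarithmic case. For the sum and constrained losses, we find the exact threshold and the optimal linear constant at every width. In particular, the sum loss admits a non-trivial bound if and only if $w>\lfloor c/2\rfloor-1$, and its adversarial version if and only if $w>c-2$. Below these thresholds, a bound still holds with an added multiple of the Bayes error, and the best multiple is asymptotic to $c/(2w^2)$.

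## 1 Introduction

A classifier is judged by its zero-one loss, but it is trained with a surrogate loss over a restricted hypothesis set $\mathcal H$. An $\mathcal H$-consistency bound converts the surrogate estimation error within $\mathcal H$ into a guarantee for the target loss. Awasthi, Mao, Mohri and Zhong (2022b) established such bounds for the multi-class max, sum and constrained losses. The $\rho$-margin function has a special place in their results. Among the functions they study, it alone yields bounds for bounded scores and for the adversarial loss.

Their bounds for the max $\rho$-margin loss apply to all symmetric hypothesis sets. Their bounds for the sum and constrained losses (Theorems 16, 17, 24 and 28) need scores spanning $(c-1)\rho$ and $2(c-1)\rho$ respectively, on the standard bounded classes. The extension to adversarial comp-sum losses by Mao, Mohri and Zhong (2023a) keeps the first requirement. With bounded scores, this forces $\rho=O(1/c)$, and hence a margin function with Lipschitz constant of order $c$.

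This paper removes these assumptions and determines what holds without them. Table 1 summarizes the results for the standard bounded classes, where $w$ is the range of the scores divided by $\rho$ and $\langle t\rangle=\min\{1,\max\{0,t\}\}$.

| $\rho$-margin loss | Scenario | Width assumed earlier | Width needed | Best linear constant |
|---|---|---|---|---|
| Comp-sum, $0<\tau<2$ | both | $c-1$ | $\Theta(c^{1-\tau/2})$ | at least $1-O(c^{2-\tau}/w^2)$ |
| Sum | non-adversarial | $c-1$ | $w>\lfloor c/2\rfloor-1$ | $\langle w+1-\lfloor c/2\rfloor\rangle$ |
| Sum | adversarial | $c-1$ | $w>c-2$ | $\langle w+2-c\rangle$ |
| Constrained | both | $2(c-1)$ | $w>2(c-2)$ | $\langle w/2+2-c\rangle$ |

*Table 1: The last three rows are exact. The implied constants in the first row depend only on $\tau$.*

Section 2 fixes the notation. Section 3 gives the general theorems. Sections 4 and 5 give the exact non-adversarial and adversarial bounds. Related work and all proofs are in the appendix.

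## 2 Preliminaries

Let $\mathcal Y=\{1,\dots,c\}$ with $c\ge3$, and let $p(x,y)$ be the conditional probability of $y$ given $x$. The hypothesis set is *symmetric*: $\mathcal H=\{h: h(\cdot,y)\in\mathcal F\text{ for all }y\}$ for a family $\mathcal F$ of real functions. The prediction $\mathsf h(x)$ is the label of highest score, with ties resolved toward the highest index. All functions that we integrate are assumed measurable.

**Target losses.** In the *non-adversarial* scenario, we set $U(x)=\{x\}$, and the target is $\ell_{0-1}(h,x,y)=1_{\mathsf h(x)\ne y}$. In the *adversarial* scenario, $U(x)=\{x':\|x-x'\|\le\gamma\}$, and the target is
$$\ell_\gamma(h,x,y)=\sup_{x'\in U(x)}1_{h(x',y)\le\max_{y'\ne y}h(x',y')}.$$
As in Awasthi et al. (2022b), this loss counts a tie as an error. In statements that cover both scenarios, $\ell$ denotes the target.

For a loss $l$, let $\mathcal C_l(h,x)=\sum_yp(x,y)\,l(h,x,y)$ be the conditional risk and $\mathcal R_l(h)$ its expectation. Let $\mathcal C_l^*(x)$ and $\mathcal R^*_{l,\mathcal H}$ be their infima over $\mathcal H$. The conditional regret is $\Delta\mathcal C_l=\mathcal C_l-\mathcal C_l^*$, and the minimizability gap is $\mathcal M_{l,\mathcal H}=\mathcal R^*_{l,\mathcal H}-\mathbb E[\mathcal C_l^*(X)]$. We abbreviate
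$$\mathcal E_l(h)=\mathcal R_l(h)-\mathcal R^*_{l,\mathcal H}+\mathcal M_{l,\mathcal H}=\mathbb E[\Delta\mathcal C_l(h,X)].\tag1$$
The Bayes error is $\mathcal R_{\rm B}=\mathbb E[1-\max_yp(X,y)]$.

**Surrogate losses.** Let $\Phi_\rho(t)=\langle1-t/\rho\rangle$. Let $g:[0,\infty)\to[0,\infty)$ be continuous, concave and non-decreasing, with $g(0)=0$ and $g(1)=1$. The *comp-sum $\rho$-margin loss* is
$$\ell_g(h,x,y)=\sup_{x'\in U(x)}g\Big(\sum_{y'\ne y}\Phi_\rho\big(h(x',y)-h(x',y')\big)\Big).$$
The *sum loss* $\ell_{\rm sum}$ is the case $g(t)=t$. Up to normalization, the family of Mao et al. (2023a) is
$$g_\tau(t)=\int_0^t(1+v)^{-\tau}dv\Big/\int_0^1(1+v)^{-\tau}dv,\qquad\tau\ge0.$$
Thus $g_0(t)=t$ and $g_1(t)=\log_2(1+t)$. The *constrained loss* is
$$\ell_{\rm cstnd}(h,x,y)=\sup_{x'\in U(x)}\sum_{y'\ne y}\Phi_\rho(-h(x',y')).$$
In statements about it, hypotheses and infima range over $\mathcal H_0=\{h\in\mathcal H:\sum_yh(\cdot,y)=0\}$.

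We say that a surrogate *fails by $\delta>0$* if, for some distribution supported on one input, an exact minimizer $h$ of the surrogate risk has $\mathcal E_\ell(h)\ge\delta$. The minimizability gaps vanish for such a distribution. Any bound $\mathcal E_\ell\le\Gamma(\mathcal E_{\rm surrogate})$ must then have $\Gamma(0)\ge\delta$, so no non-trivial bound exists.

**Width.** We call $\mathcal H$ *regular of width $w$* if, for each $x$, there are $x^\circ\in U(x)$, $f_x\in\mathcal F$ and $w(x)\in(0,\infty)$ such that $tf_x\in\mathcal F$ for all $|t|\le1$,
$$|f(x^\circ)|\le\rho\,w(x)/2\le f_x(x')\qquad\text{for all }f\in\mathcal F,\ x'\in U(x),\tag2$$
and $w=\min_xw(x)$.

The standard bounded classes are regular. In the following examples, $B>0$, the input space contains $0$, and $\gamma=0$ in the non-adversarial scenario.

- All measurable functions bounded by $B$. Take $f_x\equiv B$, so that $w=2B/\rho$.
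- Linear functions $v\cdot x+b$ with dual norm $\|v\|_*\le W$ and $|b|\le B$. Let $x^\circ$ have least norm in $U(x)$. Let $f_x(x')=v\cdot x'+B$, where $v\cdot x=W\|x\|$ if $\|x\|>\gamma$ and $v=0$ otherwise. Then $w(x)=2(W(\|x\|-\gamma)_++B)/\rho$ and $w=2B/\rho$.
- Networks $\sum_ju_j(v_j\cdot x+b_j)_+$ with $\|u\|_1\le\Lambda$ and $v_j,b_j$ as above. Take $\Lambda$ times the positive part of the previous $f_x$, so that $w=2\Lambda B/\rho$.

## 3 General theorems

The results of this section hold in both scenarios. The first does not require regularity.

Let $k(x)$ be the largest $k\le c-1$ for which there are $f_0,\dots,f_k\in\mathcal F$ with $f_i-f_{i-1}\ge\rho$ on $U(x)$ for all $i$. Let $K(x)$ be the least integer $K$ such that $\{f(x^\circ):f\in\mathcal F\}$ has diameter at most $K\rho$ for some $x^\circ\in U(x)$, with $K(x)=\infty$ if there is none. Define
$$\sigma=\sup_x\sum_{i=k(x)}^{\min\{K(x),\,c-2\}}\frac1{i^2},\qquad A=\sum_{t=1}^{c-1}\sqrt{g(t)-g(t-1)}.$$

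**Theorem 1 ($\mathcal H$-consistency bounds of $\ell_g$).** *Let $\mathcal H$ be symmetric, with $k(x)\ge1$ for all $x$. For every $h\in\mathcal H$ and every distribution,*
$$(1-\sigma A^2)\,\mathcal E_\ell(h)\le\mathcal E_{\ell_g}(h),\tag3$$
$$\mathcal E_\ell(h)\le\mathcal E_{\ell_g}(h)+\sigma\,\big(g(c-1)-1\big)\,\mathcal R_{\rm B}.\tag4$$
*Moreover, $\sigma\le2/\min_xk(x)$. If $\mathcal H$ is regular of width $w\ge1$, then $\sigma\le2/\lfloor w\rfloor^2$.*

The assumption of the earlier sum and comp-sum results is $k(x)=c-1$. In that case $\sigma=0$, and (3) contains Theorems 16 and 24 of Awasthi et al. (2022b). The next result limits how small the width can be.

**Theorem 2 (Negative result for $\ell_g$).** *Let $g$ be differentiable on $[0,c-1]$ with $g'(c-1)>0$, and let $\mathcal H$ be regular of width $w$. If $7\lceil2w\rceil\sqrt{g'(0)/g'(c-1)}<c$, then $\ell_g$ fails by $1/(c+1)$.*

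For $g_\tau$ with $\tau<2$, the two theorems match up to a constant factor.

**Corollary 3 (Critical width of comp-sum losses).** *Let $0\le\tau<2$, and let $\mathcal H$ be regular of width $w$. If $\lceil2w\rceil<c^{1-\tau/2}/7$, then $\ell_{g_\tau}$ admits no non-trivial bound. If $w\ge1$, then for every $h\in\mathcal H$ and every distribution,*
$$\Big(1-\frac{32\,c^{2-\tau}}{(2-\tau)^2\lfloor w\rfloor^2}\Big)\mathcal E_\ell(h)\le\mathcal E_{\ell_{g_\tau}}(h).$$

For the logarithmic loss $g_1$, a width of order $\sqrt c$ is therefore necessary and sufficient. By (4), a width of order $\sqrt{(\log c)/\epsilon}$ already gives a bound with the additive term $\epsilon\mathcal R_{\rm B}$. To obtain the constant $1/2$ in (3), a width $O(\log c)$ suffices when $\tau=2$, and a width independent of $c$ suffices when $\tau>2$.

## 4 $\mathcal H$-consistency bounds

In this section the scenario is non-adversarial and $\mathcal H$ is regular of width $w$. We write $r=\lfloor(c-2)/\lceil w\rceil\rfloor$.

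### 4.1 Sum loss

**Theorem 4 (Negative result for $\ell_{\rm sum}$).** *If $w\le\lfloor c/2\rfloor-1$, then $r\ge2$ and $\ell_{\rm sum}$ fails by*
$$\frac{r(r-1)}{r^2+3r+2c-4}.$$

This quantity tends to $1$ when $w=o(\sqrt c)$. As soon as $w$ exceeds the threshold, a linear bound holds.

**Theorem 5 (Optimal $\mathcal H$-consistency bound of $\ell_{\rm sum}$).** *For every $h\in\mathcal H$ and every distribution,*
$$\big\langle w+1-\lfloor c/2\rfloor\big\rangle\,\mathcal E_{\ell_{0-1}}(h)\le\mathcal E_{\ell_{\rm sum}}(h).$$
*For each regular $\mathcal H$, the constant cannot be increased.*

To describe what remains below the threshold, let $\beta^*$ be the least $\beta\ge0$ such that $\mathcal E_\ell(h)\le\mathcal E_{\ell_{\rm sum}}(h)+\beta\,\mathcal R_{\rm B}$ for all $h\in\mathcal H$ and all distributions.

**Theorem 6 (Bound below the threshold).** *If $1\le w\le\lfloor c/2\rfloor-1$, then*
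$$\frac{c-2}{18\lceil w\rceil^2}\le\beta^*\le\frac{c-2}{\lfloor w\rfloor^2}.$$
*As $w\to\infty$ and $c/w\to\infty$, we have $\beta^*=(1+o(1))\,c/(2w^2)$.*

The lower bounds are witnessed by exact surrogate minimizers. They therefore persist if $\mathcal E_{\ell_{\rm sum}}$ is replaced by $\Gamma(\mathcal E_{\ell_{\rm sum}})$ for any $\Gamma$ with $\Gamma(0)=0$.

### 4.2 Constrained loss

The constrained loss has no such intermediate regime.

**Theorem 7 (Negative result and optimal bound for $\ell_{\rm cstnd}$).** *If $w\le2(c-2)$, then $\ell_{\rm cstnd}$ fails by $1$, on a distribution with $\mathcal R_{\rm B}=0$. Otherwise, for every $h\in\mathcal H_0$ and every distribution,*
$$\langle w/2+2-c\rangle\,\mathcal E_{\ell_{0-1}}(h)\le\mathcal E_{\ell_{\rm cstnd}}(h),$$
*and the constant cannot be increased.*

## 5 Adversarial $\mathcal H$-consistency bounds

The scenario is now adversarial. Again $\mathcal H$ is regular of width $w$, and $r$ and $\beta^*$ are defined as above.

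### 5.1 Adversarial sum loss

A tie between two most likely labels is harmless for $\ell_{0-1}$ but is an error for $\ell_\gamma$. This roughly doubles the threshold.

**Theorem 8 (Negative result and optimal bounds for the adversarial $\ell_{\rm sum}$).**

*(a) If $w\le c-2$, then $r\ge1$ and $\ell_{\rm sum}$ fails by $r(r+1)/(r^2+3r+2c-4)$.*

*(b) For every $h\in\mathcal H$ and every distribution,*
$$\langle w+2-c\rangle\,\mathcal E_{\ell_\gamma}(h)\le\mathcal E_{\ell_{\rm sum}}(h),$$
*and the constant cannot be increased.*

*(c) The conclusions of Theorem 6 hold for $1\le w\le c-2$.*

### 5.2 Adversarial constrained loss

**Theorem 9 (Negative result and optimal bound for the adversarial $\ell_{\rm cstnd}$).** *Theorem 7 holds in the adversarial scenario, with $\ell_\gamma$ in place of $\ell_{0-1}$.*

## 6 Conclusion

The earlier bounds gave the sum and comp-sum $\rho$-margin losses the same form of guarantee under the same assumption. With bounded scores, these losses behave differently. The sum and constrained losses need a width linear in $c$, while a logarithmic outer function reduces the requirement to order $\sqrt c$. Below its threshold, the sum loss degrades gradually, whereas the constrained loss fails even with deterministic labels.

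## Contents of Appendix

- A. Related work
- B. Future work
- C. General $\mathcal H$-consistency bounds
- D. Auxiliary lemmas for sum losses
- E. Proof of negative results and bounds for sum losses
- F. Proof of negative results and bounds for constrained losses

## A Related work

Sum losses go back to Weston and Watkins (1998), and constrained losses to Lee et al. (2004). Their Bayes-consistency was analyzed by Zhang (2004) and Tewari and Bartlett (2007). Liu (2007) used truncation to make multi-class hinge losses Fisher consistent, and Wang and Scott (2023) proved calibration for a family of non-convex composed losses.

Long and Servedio (2013) introduced consistency relative to a hypothesis set. Awasthi et al. (2022a,b) developed the quantitative framework used here, including minimizability gaps and the passage from conditional regrets to bounds. The closest results to ours are Theorems 16, 17, 24 and 28 of Awasthi et al. (2022b) and the adversarial bound in Section 5 of Mao et al. (2023a). Mao et al. (2023b) give variational bounds, including for bounded scores, for softmax-based comp-sum losses and for constrained losses. Mao et al. (2024) and Mohri and Zhong (2026) study rates for smooth surrogates. To our knowledge, the thresholds and constants in Table 1 are new.

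Several tools in the proofs are borrowed. Exchanging the scores of two labels is a standard argument, used for example by Zhang (2004) and in Lemma 21 of Awasthi et al. (2022b). Wang and Scott (2020) reduced the Weston–Watkins hinge loss to integer score vectors, viewed as ordered partitions. We make a similar reduction with a limited number of levels, using the standard technique of rounding with a common random shift (see Bertsimas et al., 1999). For the sum loss, the resulting discrete problem is the paging problem of Rose and Yates (1995). The leading term in Lemma 16 follows the usual point-density argument of high-resolution quantization (see Gray and Neuhoff, 1998). We prove every statement that we use.

## B Future work

For $0<\tau<2$, the critical width is determined here only up to a factor depending on $\tau$. For $\tau\ge2$, we give only sufficient widths. Like the earlier bounds, ours contain minimizability gaps, whose dependence on the width remains to be analyzed.

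## C General $\mathcal H$-consistency bounds

By (1), it suffices to prove each upper bound for conditional regrets. Fix $x$, write $p_y=p(x,y)$, and assume $p_1\ge\dots\ge p_c$. This loses no generality, since the proofs of the upper bounds do not use the tie-breaking rule. Put $q=(p_2,\dots,p_c)$.

For a real vector $s$ of any length, let
$$L_y(s)=\sum_{y'\ne y}\Phi_1(s_y-s_{y'}).$$
If $s_y\ge s_{y'}$, then $L_y(s)\le L_{y'}(s)$. Hence rearranging $s$ in non-increasing order does not increase $\sum_yp_y\,g(L_y(s))$. We call a non-increasing vector *sorted*.

For an integer vector $z$, $L_y(z)$ counts the labels $y'\ne y$ with $z_{y'}\ge z_y$. The *blocks* of $z$ are its non-empty level sets, listed from the top.

**Lemma 10 (Rounding).** *Let $\xi$ be uniform on $[0,1)$, and let $\lfloor s+\xi\rfloor$ have coordinates $\lfloor s_y+\xi\rfloor$. Then $L_y(s)=\mathbb E\,L_y(\lfloor s+\xi\rfloor)$.*

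*Proof.* We have $\lfloor a+\xi\rfloor>\lfloor b+\xi\rfloor$ exactly when $(b+\xi,a+\xi]$ contains an integer. This event has probability $\langle a-b\rangle=1-\Phi_1(a-b)$. Sum over $y'\neq y$. ∎

For $u\ge0$, define
$$G(u,q)=\min_{s\in[0,u]^{c-1}}\sum_yq_y\,g(1+L_y(s)),\qquad G(\infty,q)=\inf_uG(u,q).$$
If $i$ is an integer, Lemma 10 and the concavity of $g$ show that $G(i,q)$ is attained on $\{0,\dots,i\}^{c-1}$. Such a vector has at most $c-1$ blocks. Therefore
$$G(u,q)=G(c-2,q)\qquad\text{for }c-2\le u\le\infty.\tag5$$

**Lemma 11 (Cost of losing one level).** *For every integer $i\ge1$,*
$$G(i-1,q)-G(i,q)\le i^{-2}\min\big\{A^2\|q\|_\infty,\ (g(c-1)-1)\|q\|_1\big\}.$$

*Proof.* Take an integer minimizer for $G(i,q)$. If it has at most $i$ blocks, the left side is zero. Otherwise, let $0=b_0<b_1<\dots<b_{i+1}=c-1$ be the cumulative block sizes, and let $Q_m$ be the weight of block $m$. A label in block $m$ has $g(1+L_y)=g(b_m)$. Merging blocks $m$ and $m+1$ leaves $i$ blocks and raises the objective by
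$$\delta_m=Q_m\big(g(b_{m+1})-g(b_m)\big).$$
The left side is thus at most $\min_m\delta_m\le i^{-2}\big(\sum_{m=1}^i\sqrt{\delta_m}\big)^2$. The Cauchy–Schwarz inequality and $g(b_1)\ge1$ give the second bound.

For the first bound, let $d_t=g(t)-g(t-1)$, which is non-increasing in $t$. Let $a_m=\sum_{b_{m-1}<t\le b_m}\sqrt{d_t}$. Then
$$(b_m-b_{m-1})\sqrt{d_{b_m}}\le a_m,\qquad g(b_{m+1})-g(b_m)\le\sqrt{d_{b_m}}\;a_{m+1}.$$
Hence $\delta_m\le\|q\|_\infty a_ma_{m+1}$. Finally, $\sum_{m=1}^i\sqrt{a_ma_{m+1}}\le\sum_{m=1}^{i+1}a_m=A$. ∎

**Lemma 12 (Comparison of conditional regrets).** *Suppose that $\mathcal F$ contains two functions with $f>f'$ on $U(x)$. Suppose also that $\{f(x^\circ):f\in\mathcal F\}$ has diameter at most $\rho u$, for some $x^\circ\in U(x)$ and $u\in[0,\infty]$. If $\mathcal C^*_{\ell_g}(x)\le G(u,q)+\lambda$, then for all $h\in\mathcal H$:*

*(a) $\Delta\mathcal C_{\ell_g}(h,x)\ge\Delta\mathcal C_\ell(h,x)-\lambda$;*

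*(b) $\Delta\mathcal C_{\ell_g}(h,x)\ge\kappa\,\Delta\mathcal C_\ell(h,x)$ for every $\kappa\in[0,1]$ with $\lambda\le(1-\kappa)p_1$.*

*Proof.* Let $j=\mathsf h(x^\circ)$, $e_y=\ell_g(h,x,y)$ and $\chi=1-\ell(h,x,j)\in\{0,1\}$. Every label $y\ne j$ has target loss $1$. Giving $f$ to label $1$ and $f'$ to the other labels attains the target risk $1-p_1$. Hence
$$\Delta\mathcal C_\ell(h,x)=p_1-\chi p_j.\tag6$$
If $\chi=0$, then some other label scores at least as high as $j$ somewhere in $U(x)$, so $e_j\ge1$. Thus $1-e_j\le\chi$ in all cases.

Let $s\in[0,u]^{c-1}$ be a translate of $(h(x^\circ,y)/\rho)_{y\ne j}$. Evaluating the loss at $x^\circ$ gives $e_y\ge g(1+L_y(s))\ge1$ for $y\ne j$. Up to order, the weights $(p_y)_{y\ne j}$ are those of $q$ with one entry increased by $p_1-p_j$. Consequently,
$$\sum_{y\ne j}p_ye_y\ge G(u,q)+p_1-p_j,$$
and so
$$\Delta\mathcal C_{\ell_g}(h,x)\ge p_1-p_j(1-e_j)-\lambda.\tag7$$
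This proves (a).

For (b), first suppose that $1-e_j\le\kappa\chi$. The right side of (7) is then at least $\kappa(p_1-\chi p_j)$. Otherwise, $\chi=1$ and $1-e_j>\kappa$. If $j=1$, the target regret is zero. If $j\ne1$, exchanging the functions $h(\cdot,1)$ and $h(\cdot,j)$ lowers the conditional risk by
$$(p_1-p_j)(e_1-e_j)\ge(p_1-p_j)(1-e_j)\ge\kappa(p_1-p_j).\qquad∎$$

**Proof of Theorem 1.** Write $k=k(x)$ and $K=K(x)$, and note that $k\le K$. Let $z\in\{0,\dots,k-1\}^{c-1}$, indexed by $y\ge2$, attain $G(k-1,q)$. Give $f_k$ to label $1$ and $f_{z_y}$ to each label $y\ge2$. On $U(x)$ we have $\Phi_\rho(f_a-f_b)=1_{a\le b}$, so this hypothesis has conditional risk $G(k-1,q)$.

Lemma 12 therefore applies with $u=K$ and $\lambda=G(k-1,q)-G(K,q)$. By (5) and Lemma 11,
$$\lambda=\sum_{i=k}^{\min\{K,c-2\}}\big(G(i-1,q)-G(i,q)\big)\le\sigma\min\big\{A^2p_1,\ (g(c-1)-1)(1-p_1)\big\}.$$
Part (a) of Lemma 12 gives (4). Part (b) gives (3), which is trivial if $\sigma A^2>1$.

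The first estimate of $\sigma$ follows from $\sum_{i\ge k}i^{-2}\le2/k$. If $\mathcal H$ is regular, multiples of $f_x$ show that $k(x)\ge\min\{\lfloor w(x)\rfloor,c-1\}$, while $K(x)\le\lceil w(x)\rceil$. The sum defining $\sigma$ then has at most two terms, each at most $\lfloor w\rfloor^{-2}$. ∎

For $s\in\mathbb R^c$, let $C(s)=\sum_yp_y\,g(L_y(s))$, and let $V(u)=\min_{s\in[0,u]^c}C(s)$.

**Lemma 13 (Regular sets).** *Let $\mathcal H$ be regular and $u=w(x)$. Then $\mathcal C^*_{\ell_g}(x)=V(u)$. For each $s\in[0,u]^c$, some $h_s\in\mathcal H$ has conditional risk $C(s)$ and the following properties:*

- *If $s_2=\max s$, then $\Delta\mathcal C_{\ell_{0-1}}(h_s,x)\ge p_1-p_2$.*
- *If $s_1=s_2=\max s$, then $\Delta\mathcal C_{\ell_\gamma}(h_s,x)=p_1$.*

*Proof.* Evaluating at $x^\circ$ shows that every hypothesis has conditional risk at least $V(u)$. Let $h_s(\cdot,y)=(2s_y/u-1)f_x$. By (2), throughout $U(x)$ its scores are ordered as those of $s$, with gaps at least $\rho$ times the gaps of $s$. Equality holds at $x^\circ$, so its conditional risk is $C(s)$. If $s_2=\max s$, the prediction is not $1$. If also $s_1=s_2$, every label has adversarial loss $1$. ∎

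All lower-bound constructions below are supported on an input $x$ with $w(x)=w$.

**Proof of Theorem 2.** Take $p\propto(2,1,\dots,1)$, and use these unnormalized weights in $C$. Let $s$ be a sorted minimizer over $[0,w]^c$. By Lemma 13, it suffices to show that $s_1=s_2$. Suppose instead that $\eta=\min\{1,s_1-s_2\}>0$, and write $L_y=L_y(s)$.

Raising $s_2$ to $s_1$ changes both $L_1$ and $L_2$ to $L_1+\eta$, and changes no other $L_y$. By optimality, $2g(L_1)+g(L_2)\le3g(L_1+\eta)$. Hence
$$g(L_2)-g(L_1)\le3g'(0)\eta.$$

Now start again from $s$ and lower $s_1$ to $s_2$. This changes $L_1$ to $L_2$ and nothing else, so it costs at most $6g'(0)\eta$. The new vector is sorted and lies in $[0,w-\eta]^c$.

Some interval of length $1/2$ contains the scores of $n\ge c/\lceil2w\rceil$ consecutive labels. Let $i$ be the $\lfloor n/2\rfloor$-th of them, and add $\eta/2$ to the scores of labels $1,\dots,i$. The vector remains feasible, and no $L_y$ increases. For each of the first $\lfloor n/2\rfloor$ of these $n$ labels, $L_y$ decreases by at least $\lceil n/2\rceil\eta/2$. The gain is therefore at least $g'(c-1)\,\eta\,(n^2-1)/8$.

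Put $R=g'(0)/g'(c-1)\ge1$. The hypothesis gives $n^2-1>49R-1\ge48R$. The gain thus exceeds $6g'(0)\eta$, which contradicts the optimality of $s$. ∎

**Proof of Corollary 3.** We have $g_\tau'(0)/g_\tau'(c-1)=c^\tau$ and $g_\tau(t)-g_\tau(t-1)\le(2/t)^\tau$. Thus $A\le2^{\tau/2}\sum_{t<c}t^{-\tau/2}$. This is at most $4c^{1-\tau/2}/(2-\tau)$ for $\tau<2$. It is at most $2(1+\ln c)$ for $\tau=2$, and it is bounded in $c$ for $\tau>2$. Theorems 1 and 2 now give the corollary and the remarks after it. ∎

## D Auxiliary lemmas for sum losses

In Appendices D and E, $g(t)=t$. For sorted $s$,
$$C(s)=\sum_y(y-1)p_y+\sum_{y<y'}p_y\,(1-s_y+s_{y'})_+.\tag8$$
For a sorted integer vector, the last sum charges each tied pair its larger weight.

A *chamber* is the set of vectors that are weakly ordered according to a fixed permutation. Since $\Phi_1$ is convex on each half-line, $C$ is convex on each chamber. Minimizers can be taken sorted, so $V$ is convex. The same reasoning, with $c-1$ labels, shows that $G(\cdot,q)$ is convex and that $G(\infty,q)=\sum_y(y-1)p_y$.

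**Lemma 14 (Interpolation).** *Let $u\ge0$ and $N=\lfloor u+\xi\rfloor$. Then $\mathbb P(N\ge a)=\langle u+1-a\rangle$ for every integer $a$, and $V(u)=\mathbb E\,V(N)$.*

*Moreover, suppose that the vectors $z^{(i)}\in\{0,\dots,i\}^c$, for $i\in\{\lfloor u\rfloor,\lceil u\rceil\}$, lie in one chamber. Then $s=\mathbb E\,z^{(N)}$ lies in $[0,u]^c$ and satisfies*
$$C(s)-V(u)\le\mathbb E\big[C(z^{(N)})-V(N)\big].$$

*Proof.* The formula for $\mathbb P(N\ge a)$ is immediate, and $\mathbb EN=u$. Applying Lemma 10 to a minimizer gives $V(u)\ge\mathbb EV(N)$. The convexity of $V$ gives the reverse inequality. The last claim follows from the convexity of $C$ on the chamber. ∎

**Lemma 15 (Regret of an integer vector).** *Let $i\ge\lfloor c/2\rfloor$ be an integer. If $z\in\{0,\dots,i\}^c$ and $z_j=\max z$, then $C(z)-V(i)\ge p_1-p_j$.*

*Proof.* Let $n$ be the size of the top block, and let $z'$ be the sorted rearrangement of $z$. We first show that
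$$C(z)-C(z')\ge p_n-p_j.$$
If $j\le n$, the right side is at most zero. If $j>n$, some label $y\le n$ lies outside the top block. Exchanging its score with that of $j$ gains $(p_y-p_j)(L_y(z)-L_j(z))\ge p_n-p_j$, and sorting afterwards loses nothing.

It remains to show that $C(z')-V(i)\ge p_1-p_n$, where we may assume $n\ge2$. If $z'$ has at most $i$ blocks, give label $1$ its own block. By (8), this gains $(n-1)p_1\ge p_1$.

Otherwise, $z'$ has $i+1>c/2$ blocks, so one of them is a singleton. Move that entry of the list of block sizes to the front, and take the sorted vector with the new list. Later blocks are unchanged. In each earlier block, a tied pair $(y,y')$ becomes $(y+1,y'+1)$, which gains $p_y-p_{y+1}\ge0$. The pairs $(y,y+1)$ with $y<n$ already gain $p_1-p_n$. ∎

**Lemma 16 (Asymptotic cost of losing one level).** *Let $n=c-1$. As the integer $k$ and the ratio $n/k$ tend to infinity, uniformly in $q$,*
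$$G(k-1,q)-G(k,q)\le(1+o(1))\,\frac{n}{2k^2}\,\|q\|_1.$$

*Proof.* By homogeneity, assume that $\|q\|_1=1$. Index $q$ by $1,\dots,n$, and put $S=\sum_y\sqrt{q_y}\le\sqrt n$. Let $W_m=G(m-1,q)-G(\infty,q)$. This is the minimum of $\sum_I\sum_{y<y'\in I}q_y$ over partitions of $\{1,\dots,n\}$ into at most $m$ intervals $I$. We claim that, for all positive integers $m$ and $\nu$,
$$W_m\ge\frac{S^2}{2m}-\frac12,\qquad W_{m+2\nu}\le\frac{S^2}{2m}+\frac12+\frac{3n}{\nu^{3/2}}.\tag9$$

For the first inequality, use $q_y\ge\sqrt{q_yq_{y'}}$ for $y<y'$. An interval $I$ then costs at least $\frac12(\sum_I\sqrt{q_y})^2-\frac12\sum_Iq_y$. Sum over $I$ and apply the Cauchy–Schwarz inequality.

For the second inequality, consider non-negative weights of total $T$. Scan them in order, closing an interval as soon as its weight exceeds $T/m$. This gives at most $m$ intervals, each of weight at most $T/m$ once its last element is removed. Apply this to the weights $\sqrt{q_y}$ with $m$ intervals, to the weights $q_y$ with $\nu$ intervals, and to unit weights with $\nu$ intervals. The common refinement has at most $m+2\nu$ intervals. We bound its cost using
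$$q_y\le\sqrt{q_yq_{y'}}+(q_y-q_{y'})\qquad(y<y').$$

Let $I$ be an interval of the first partition, and let $I^-$ be $I$ without its last element. That element has the smallest weight, so
$$\sum_{y<y'\in I}\sqrt{q_yq_{y'}}\le\frac12\Big(\sum_{I^-}\sqrt{q_y}\Big)^2+\frac12\sum_{I^-}q_y.$$
The square-root terms therefore total at most $S^2/(2m)+1/2$.

An interval $J$ of the refinement satisfies $|J|-1\le n/\nu$ and
$$\sum_{y<y'\in J}(q_y-q_{y'})\le\min\Big\{\frac{|J|-1}\nu,\ \frac{n^2}{\nu^2}\,(q_{\min J}-q_{\max J})\Big\}.$$
Call $y$ heavy if $q_y>\sqrt\nu/n$. There are at most $n/\sqrt\nu$ heavy labels, so the intervals containing only heavy labels contribute at most $n/\nu^{3/2}$. The intervals containing none contribute at most $(n/\nu)^2\sqrt\nu/n=n/\nu^{3/2}$, by telescoping. At most one interval remains, and it contributes at most $n/\nu^2$. This proves (9).

Now fix $\delta\in(0,1)$. Let $m=\lfloor(1-\delta)k\rfloor$, $\nu=\lceil k^{3/4}\rceil$ and $k'=m+2\nu$, so that $k-k'=(\delta+o(1))k$. By convexity and (9),
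$$W_k-W_{k+1}\le\frac{W_{k'}-W_k}{k-k'}\le\frac{\frac n2\big(\frac1m-\frac1k\big)+1+3nk^{-9/8}}{k-k'}=\Big(\frac1{1-\delta}+o(1)\Big)\frac n{2k^2}.$$
Since $\delta$ is arbitrary, the lemma follows. ∎

## E Proof of negative results and bounds for sum losses

**Proof of Theorem 4 and Theorem 8(a).** The condition $w\le\lfloor c/2\rfloor-1$ is equivalent to $r\ge2$, and $w\le c-2$ is equivalent to $r\ge1$. For $r\ge1$, take
$$p=\frac1Z\Big(\frac{r(r+1)}2,\ r,\ 1,\dots,1\Big),\qquad 2Z=r^2+3r+2c-4.\tag{10}$$
We measure costs in units of $1/Z$. We claim that, for each integer $0\le i\le\lceil w\rceil$, some sorted integer minimizer for $V(i)$ has $z_1=z_2$.

Take a sorted integer minimizer with $z_1>z_2$. We may assume that $z_1=i$. The $c-2\ge ri$ labels of unit weight occupy the levels $0,\dots,i-1$. Suppose that $a$ of them share the level of label $2$. Move label $2$ to level $i$. By (8), this costs $r(r+1)/2$ and saves $ra$. If $a\ge r$, the risk has not increased.

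If $a<r$, refill the level that label $2$ has left. While it holds $t<r$ unit labels, another level holds at least $r+1$ of them. Moving one label from that level saves at least $r-t$, since unit labels are interchangeable. Do this for $t=a,\dots,r-1$. The total saving is at least
$$ra+\sum_{t=a}^{r-1}(r-t)\ge\sum_{t=0}^{r-1}(r-t)=\frac{r(r+1)}2.$$
Sorting the unit labels proves the claim.

Lemma 14 now gives a sorted minimizer $s\in[0,w]^c$ with $s_1=s_2$. By Lemma 13, $h_s$ has surrogate regret zero. Its target regret is at least $r(r-1)/(2Z)$ in the non-adversarial scenario, and it equals $r(r+1)/(2Z)$ in the adversarial one. ∎

**Proof of Theorem 5.** Let $u=w(x)$, $j=\mathsf h(x)$ and $s=h(x,\cdot)/\rho+u/2\in[0,u]^c$. The vector $\lfloor s+\xi\rfloor$ lies in $\{0,\dots,N\}^c$ and is maximal at $j$. By Lemmas 10, 13, 14 and 15,
$$\Delta\mathcal C_{\ell_{\rm sum}}(h,x)=\mathbb E\big[C(\lfloor s+\xi\rfloor)-V(N)\big]\ge\big\langle u+1-\lfloor c/2\rfloor\big\rangle\,(p_1-p_j).$$
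Since $u\ge w$, the bound follows.

For optimality, let $t=c^{-2}$ and $p_y=(1-t)/c+t\,1_{y=1}$. If an integer vector $z$ has $T(z)$ tied pairs, then
$$C(z)=t\,L_1(z)+\frac{1-t}c\Big(\binom c2+T(z)\Big).\tag{11}$$
As $t(c-1)<(1-t)/c$, a minimizer over $\{0,\dots,i\}^c$ must minimize $T$. Equivalently, the numbers of labels at the $i+1$ levels differ by at most one.

- If $i<\lfloor c/2\rfloor$, every level holds at least two labels. A sorted minimizer therefore has $z_1=z_2$.
- If $i\ge\lfloor c/2\rfloor$, all blocks have size one or two. Place a block of size two, or two singletons, at the top. This gives a vector with minimal $T$ and $z_2\ge z_1>z_3\ge\dots\ge z_c$. It has $L_1=1$, so its regret is at most $t$.

All these vectors lie in the chamber $s_2\ge s_1\ge s_3\ge\dots\ge s_c$. Lemmas 14 and 13 give a hypothesis with surrogate regret at most $\langle w+1-\lfloor c/2\rfloor\rangle\,t$ and target regret $t$. ∎

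**Proof of Theorem 8(b).** Let $\kappa=\langle w+2-c\rangle$. The bound is trivial if $\kappa=0$. Otherwise, the vector
$$s=(c-2+\kappa,\ c-2,\ c-3,\dots,0)$$
lies in $[0,w(x)]^c$. By (8), $C(s)=G(\infty,q)+(1-\kappa)p_1$. Apply Lemma 13, and then Lemma 12(b) with $u=\infty$.

For optimality, take $p$ uniform, so that (11) holds with $t=0$. If $i\le c-2$, a minimizer over $\{0,\dots,i\}^c$ has a block of size at least two. That block can be moved to the top at no cost. If $i\ge c-1$, a sorted integer vector whose only tie is $z_1=z_2$ has regret $1/c$. Lemma 14 gives a sorted $s$ with $s_1=s_2$ and regret at most $\mathbb P(N\ge c-1)/c=\kappa/c$. By Lemma 13, the adversarial regret of $h_s$ is $1/c$. ∎

**Proof of Theorem 6 and Theorem 8(c).** Let $u=w(x)$ and $k=\lfloor w\rfloor\ge1$. Give label $1$ the score $u$, and give the other labels optimal scores in $[0,u-1]$. This shows that $V(u)\le G(u-1,q)$. Since $G(\cdot,q)$ is convex and $k\le u$, Lemma 12(a) applies with
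$$\lambda=G(u-1,q)-G(u,q)\le G(k-1,q)-G(k,q).$$
As $\|q\|_1=1-p_1$, Lemmas 11 and 16 give the two upper bounds on $\beta^*$.

The distribution (10) has $\mathcal R_{\rm B}=(r+c-2)/Z$. It shows that
$$\beta^*\ge\frac{r(r-1)}{2(r+c-2)}\ \ \text{(non-adversarial, }r\ge2\text{)},\qquad\beta^*\ge\frac{r(r+1)}{2(r+c-2)}\ \ \text{(adversarial, }r\ge1\text{)}.$$
Each numerator is at least $\frac29(r+1)^2\ge\frac29(c-2)^2/\lceil w\rceil^2$, and each denominator is at most $4(c-2)$. This gives the lower bound $(c-2)/(18\lceil w\rceil^2)$.

If $w\to\infty$ and $c/w\to\infty$, then $r\sim c/w$ and $r=o(c)$. Both fractions are then asymptotic to $c/(2w^2)$. ∎

## F Proof of negative results and bounds for constrained losses

**Proof of Theorems 7 and 9.** Let $b=w(x)/2$. Call $s\in[-b,b]^c$ *feasible* if $\sum_ys_y=0$, and put
$$v_y=\Phi_1(-s_y),\qquad D(s)=\sum_y(1-p_y)\,v_y.$$
For feasible $s$, the hypothesis with components $(s_y/b)f_x$ lies in $\mathcal H_0$. By (2), its scores are ordered as those of $s$ throughout $U(x)$, and its conditional risk is $D(s)$.

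Conversely, for $h\in\mathcal H_0$, the vector $s=h(x^\circ,\cdot)/\rho$ is feasible, and $\ell_{\rm cstnd}(h,x,y)\ge\sum_{y'\ne y}v_{y'}$. The conditional risk of $h$ is thus at least $D(s)$. The minimal target risk over $\mathcal H_0$ is $1-p_1$, so (6) still holds.

*Negative result.* Let $b\le c-2$ and $p_1=1$. Take a feasible minimizer $s$ of $D=\sum_{y\ne1}v_y$. After exchanging two coordinates, we may assume that $s_1=\max s\ge0$.

If $s$ has at least two non-negative coordinates, replace all of them by their mean. This does not change $D$. Otherwise, $D(s)\ge\sum_{y\ne1}(1+s_y)=c-1-s_1$. Since $s_1/(c-2)\le\min\{1,b\}$, this value is attained by the feasible vector
$$\Big(\frac{s_1}2,\ \frac{s_1}2,\ -\frac{s_1}{c-2},\dots,-\frac{s_1}{c-2}\Big).$$
In both cases, some minimizer ties label $1$ with another label at the top. Its target regret is $1$ in either scenario.

*Bound.* Let $\theta=\langle b+2-c\rangle>0$. The vector $s^*=(c-2+\theta,-\theta,-1,\dots,-1)$ is feasible, and
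$$D(s^*)=1-p_1+(1-\theta)(1-p_2).$$
For $h\in\mathcal H_0$, let $s=h(x^\circ,\cdot)/\rho$, and define $j$ and $\chi$ as in Lemma 12. Then $s_j\ge0$, so $v_j=1$. Moreover,
$$\sum_{y\ne j}v_y\ge1-\theta.\tag{12}$$
This is clear if $\theta=1$ or if another score is non-negative. Otherwise, the sum is at least $c-1-s_j\ge c-1-b=1-\theta$.

If $j=1$, then (12) gives $D(s)\ge D(s^*)$. If $j\ne1$, it gives
$$D(s)-D(s^*)\ge p_1-p_j-(1-\theta)(p_1-p_2)\ge\theta\,(p_1-p_j).$$
Hence $s^*$ is optimal, and $\Delta\mathcal C_{\ell_{\rm cstnd}}\ge\theta\,\Delta\mathcal C_\ell$ when $\chi=1$.

If $\chi=0$, some label other than $j$ has maximal score at a point of $U(x)$. That score is non-negative, so $\ell_{\rm cstnd}(h,x,j)\ge1$. Using (12), we obtain
$$\begin{aligned}\mathcal C_{\ell_{\rm cstnd}}(h,x)&\ge p_j+\sum_{y\ne j}p_y\Big(1+\sum_{y'\notin\{y,j\}}v_{y'}\Big)=1+\sum_{y'\ne j}v_{y'}(1-p_j-p_{y'})\\&\ge1+(1-\theta)(1-p_1-p_2)=D(s^*)+\theta p_1.\end{aligned}$$
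By (6), the same inequality between the regrets holds in this case. Since $\theta\ge\langle w/2+2-c\rangle$, taking expectations proves the bound.

*Optimality.* Take $w(x)=w$ and $p_1>p_2$, and exchange the first two coordinates of $s^*$. The surrogate regret is $\theta(p_1-p_2)$, and the target regret is $p_1-p_2$ in both scenarios. ∎
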